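\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{informalremark}{Informal Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rev}{\mathrm{rev}}
\renewcommand{\epsilon}{\varepsilon}

\title{Optimal Derandomization of Auctions with Discrete Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the worst case additive loss in revenue when a
random truthful digital good auction is replaced by a deterministic one that must compete
with it on every bid vector. For $n$ bidders with values in $\{1,\dots,h\}$, $h\ge2$, the
loss is
\[
\Theta\Big(h\cdot\min\big\{n,\sqrt{n\ln(1+h/n)}\big\}\Big),
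\]
which is $\Theta(h^{3/2})$ for all $n\ge h$. For an arbitrary set of values
$h=v_1>\dots>v_k=1$ with $h\ge2$, the loss is at most $11\max_j v_j\sqrt j$ for every $n$,
and it is of this order once $n\ge hk$. In particular there is no general exact
derandomization, which answers a question of Ben-Zwi and Newman. When $h$ exceeds an
absolute constant, the first formula also holds for a limited supply of $m\le n$ units,
with $m$ in place of $n$. The upper bounds use the recent solution of the Koml\'os
conjecture. We do not give polynomial time constructions.
\end{abstract}

\section{Introduction}

A seller who does not know her market is often advised to toss coins. Suppose that a
publisher offers an electronic book to $10^8$ readers, each of whom bids a whole number
of dollars between $\$1$ and $\$100$. She has a random truthful auction that she is happy
with, but an auditor insists that the prices be a function of the bids alone. How much
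must she give up? The best previous bound grows faster than the square root of the number
of readers. We show that she can comply at a cost of less than $\$4{,}300$, whatever her
auction, the bids, and the number of readers. We also show that some loss may be
unavoidable, and we find its order of magnitude.

The worst case study of digital good auctions began with Goldberg, Hartline and
Wright~\cite{GHW}. They gave random truthful auctions that compete with the best fixed
price, and showed that symmetric deterministic auctions cannot do so; see
also~\cite{GHKSW}. Aggarwal et al.~\cite{AFGHIS} discovered that asymmetry can substitute
for randomness. Their derandomization, which is based on hat guessing games and flows,
loses a factor of $4$ and an additive $O(h)$, where $h$ is the highest value. Ben-Zwi,
Newman and Wolfovitz~\cite{BNW} used the local lemma to remove the multiplicative loss.
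For $n$ bidders with values in $\{1,\dots,h\}$, their deterministic auction earns the
expected revenue of the given random auction, less $O(h\sqrt{n\ln(hn)})$, on every bid
vector. To our knowledge this is the best general bound in the literature.

Ben-Zwi and Newman~\cite{BN} studied the two values $\{1,h\}$ and proved that the optimal
additive loss against the best fixed price is $\Theta(\sqrt{nh})$, with or without coins.
They pointed out that the known lower bounds all compare an auction with the fixed price
benchmark, and so do not separate a random auction from its derandomizations. They asked
for a full understanding of the additive loss, and in particular whether a general
\emph{exact} derandomization exists.

\subsection{Our Results}

Let $\Delta(n,V)$ be the smallest number such that every random auction for $n$ bidders
with values in $V$ has a deterministic counterpart that loses at most $\Delta(n,V)$ on
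every bid vector. We call it the \emph{price of determinism}. For integer values we find
its order for all $n\ge1$ and $h\ge2$ (Theorem~\ref{thm:int}):
\[
\Delta(n,\{1,\dots,h\})=
\begin{cases}
\Theta(h^{3/2}) & \text{if } h\le n,\\
\Theta\big(h\sqrt{n\ln(2h/n)}\big) & \text{if } n\le h\le 2^n,\\
\Theta(hn) & \text{if } h\ge 2^n.
\end{cases}
\]
Thus the loss stops growing once there are more bidders than values. The bound
of~\cite{BNW} turns out to be optimal in the range $n^{1+\Omega(1)}\le h\le 2^{O(n)}$.

For large markets we also find how the loss depends on the set of values
(Theorem~\ref{thm:V}). If $V$ consists of $h=v_1>\dots>v_k=1$, where $h\ge2$, then for all
$n\ge hk$,
\[
\Delta(n,V)=\Theta\big(\max_j v_j\sqrt j\big).
\]
The upper bound holds for every $n$, with the constant $11$. So none of these value sets
allows exact derandomization in general, not even $\{1,h\}$. For two values, and for
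powers of two, the loss in a large market is $\Theta(h)$. For powers of $1+\epsilon$,
$0<\epsilon\le1$, it is $\Theta(h/\sqrt\epsilon)$.

The method also handles limited supply (Theorem~\ref{thm:supply}). An auction that is
truthful in expectation, and sells at most $m$ units in expectation, can be made
deterministic so that it never sells more than $m$ units. For integer values the loss is
bounded by the first formula with $m$ in place of $n$, and this is optimal when $h$ exceeds
an absolute constant. Theorem~\ref{thm:comb} gives an upper bound, again independent of
$n$, for universally truthful combinatorial auctions with finitely many types and large
supplies.

All the lower bounds are unconditional. They concern the worst random auction, which we
show to exist but do not exhibit.

\subsection{Additive Loss and Discrepancy}

Derandomizing an auction is a rounding problem. For hat games this point of view goes back
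to Doerr~\cite{Doerr} and Feige~\cite{Feige}, and it underlies the flow argument
of~\cite{AFGHIS}. We round one bit at a time, following Lov\'asz, Spencer and
Vesztergombi~\cite{LSV}. Each step is a discrepancy problem in which every variable affects
only $|V|$ bid vectors. The Beck--Fiala theorem~\cite{BF} would already give a bound that is
independent of $n$. The optimal bound needs the Koml\'os conjecture, recently proved by Guo,
Fang and Lu~\cite{GFL}, and a lemma from the subsequent proof by Karingula and
Lovett~\cite{KL}. The resulting function of $n$ and $h$ is $h$ times Spencer's
bound~\cite{Spencer} for $h$ sets on $n$ points, although there are $h^n$ bid vectors to
satisfy.

The lower bound is the main new part. Lower bounds for general set systems do not apply,
because our system is fixed, only shortfalls in revenue count, and the deterministic
auction may use prices that the random one never offers. As in~\cite{GHKSW,BN}, we average
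over a distribution of bids for which two prices are equally good. One distribution cannot
suffice here, since for any known distribution some deterministic digital good auction is
optimal. We therefore use exponentially many perturbations of it, given by Riesz products,
and exponentially many random auctions. The contraction principle for Rademacher
averages~\cite{LT} shows that one of these auctions cannot be matched under all the
perturbations at once.

\section{Preliminaries}\label{sec:prel}

Let $V$ be a finite set of positive values with largest element $h$. For an integer $h$ we
write $[h]=\{1,\dots,h\}$. A \emph{bid vector} is an element $b\in V^n$, and $b_{-i}$ is $b$
with its $i$th entry hidden. A pair $\ell=(i,b_{-i})$ is called a \emph{line}. We write
$\ell(v)$ for the bid vector in which the hidden entry is $v$, and say that $\ell(v)$ lies on
$\ell$. Every bid vector lies on $n$ lines, and two distinct bid vectors lie on at most one
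common line. A bidder with value $v$ who is offered the price $p$ pays
$\rev_p(v)=p\cdot\mathbf 1[p\le v]$. The price $\infty$ is never accepted, and
$\rev_\infty=0$.

\begin{definition}[Auction]
An \emph{auction} $A$ assigns to every line $\ell$ a distribution $\mu_\ell$ on
$V\cup\{\infty\}$. On the bid vector $b$, bidder $i$ is offered a price $p_i$ drawn from
$\mu_{(i,b_{-i})}$. The expected revenue, welfare and number of sales are
\[
P_A(b)=\sum_i\E\,\rev_{p_i}(b_i),\qquad
W_A(b)=\sum_i b_i\Pr[p_i\le b_i],\qquad
Q_A(b)=\sum_i\Pr[p_i\le b_i].
\]
The auction is \emph{deterministic} if every $\mu_\ell$ is a point mass. It \emph{has supply}
$m$ if $Q_A(b)\le m$ for all $b$.
\end{definition}

It is standard that nothing is lost by considering only such bid-independent
auctions~\cite{GHKSW,MV}. Indeed, take any mechanism that is truthful and individually
rational in expectation, and fix a line. Let $x_j$ and $\pi_j$ be the winning probability and
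the expected payment at the $j$th smallest value $u_j$, and put $x_0=\pi_0=0$. The incentive
constraints give $x_j\ge x_{j-1}$ and $\pi_j-\pi_{j-1}\le u_j(x_j-x_{j-1})$. Offering $u_j$ with
probability $x_j-x_{j-1}$ therefore preserves the winning probabilities and lowers no
payment. It also preserves determinism.

\begin{definition}[Price of determinism]
For integers $1\le m\le n$ let
\[
\Delta(n,m,V)=\sup_A\ \min_D\ \max_{b\in V^n}\big(P_A(b)-P_D(b)\big),
\]
where $A$ ranges over all auctions with supply $m$, and $D$ over the deterministic ones.
For digital goods, $\Delta(n,V)=\Delta(n,n,V)$.
\end{definition}

Our bounds are expressed by the two quantities
\[
S(n,k)=\min\Big\{n,\sqrt{n\ln(1+k/n)}\Big\},\qquad
\|V\|=\max_{p\in V}\ p\sqrt{|\{v\in V:v\ge p\}|}.
\]
The function $S$ is nondecreasing in each argument. It satisfies $S(n,k)\le\sqrt k$, and
$S(\lambda n,\lambda k)\le\lambda S(n,k)$ for $\lambda\ge1$. All constants hidden in $O$,
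$\Omega$ and $\Theta$ are absolute.

\section{The Price of Determinism}

An auction can be read as a hat guessing game. Each of $n$ players wears a hat marked with
a number from $V$ and sees only the other hats. Each names a price, and the team collects
every price that does not exceed the number on its owner's hat. The team knows a random
strategy, and wants a deterministic one that does nearly as well for every placement of the
hats. In this section we prove the following three theorems.

\begin{theorem}\label{thm:int}
For all integers $n\ge1$ and $h\ge2$, with values from $[h]$:
\begin{enumerate}
\item For every auction $A$ there is a deterministic auction $D$ such that for all $b$,
\[P_D(b)\ge P_A(b)-O(h\cdot S(n,h)).\]
\item There is an auction $A$ such that every deterministic auction $D$ has a bid vector $b$
with
\[P_D(b)\le P_A(b)-\Omega(h\cdot S(n,h)).\]
\end{enumerate}
\end{theorem}

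\begin{theorem}\label{thm:V}
Let $V$ be a finite set of positive values.
\begin{enumerate}
\item For every $n$ and every auction $A$ there is a deterministic auction $D$ with
$|P_D(b)-P_A(b)|\le 11\|V\|$ for all $b$.
\item If $\min V=1$, $h\ge2$ and $n\ge h|V|$, then $\Delta(n,V)=\Omega(\|V\|)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:supply}
Let $1\le m\le n$.
\begin{enumerate}
\item For every $V$ and every auction $A$ with supply $m$ there is a deterministic auction $D$
with supply $m$ such that, for all $b$, both $P_A(b)-P_D(b)$ and $W_A(b)-W_D(b)$ are at most
$O(h\cdot S(m,|V|))$.
\item There is an absolute constant $h_0$ such that $\Delta(n,m,[h])=\Omega(h\cdot S(m,h))$ for
all integers $h\ge h_0$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in
Section~\ref{sec:lower}.

\subsection{A Deterministic Auction}\label{sec:upper}

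\subsubsection{Balancing Vectors}

We use two known results. Below, $d_{TV}$ denotes total variation distance.

\begin{theorem}[{Guo, Fang and Lu~\cite[Theorem 1.1]{GFL}}]\label{thm:komlos}
If every column of a real matrix $M$ has Euclidean norm at most $1$, then there is a vector
$\epsilon$ of signs with $\|M\epsilon\|_\infty<3\sqrt{2\pi}$.
\end{theorem}

\begin{lemma}[{Karingula and Lovett~\cite[Lemma 1.4]{KL}}]\label{lem:KL}
Let $w_1,\dots,w_L\in\R^d$, and let $X$ be a finitely supported random vector in $\R^d$ with
$d_{TV}(X,X+6w_j)\le1/3$ for all $j$. Then there are signs $\epsilon_j$ such that
$\E X+\sum_j\epsilon_jw_j$ lies in the convex hull of the support of $X$.
\end{lemma}

When there are more values than bidders we need a bound that also uses the sparsity of the
rows. The next lemma sharpens the $O(\sqrt{r\ln(2\kappa)})$ bound of Harris and
Srinivasan~\cite{HS}. The use of Fisher information and of a squared cosine in its proof
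comes from Smirnov and Vershynin~\cite{SV}.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $C$ with the following property. Let $M$ have entries in
$[-1,1]$, with at most $r$ nonzero entries in each row and at most $\kappa$ in each column,
where $r$ and $\kappa$ are positive integers. Then there is a vector $\epsilon$ of signs with
$\|M\epsilon\|_\infty\le C\sqrt{r\ln(1+\kappa/r)}$.
\end{lemma}

\begin{proof}
If $\kappa\le r$ then $\kappa\ln2\le r\ln(1+\kappa/r)$, and Theorem~\ref{thm:komlos} applied to
$M/\sqrt\kappa$ suffices. So assume $\kappa>r$, and delete the zero rows. Put $\sigma=20\sqrt r$
and $\lambda=\sqrt{2\ln(10\kappa/r)}$, and define
\[
\psi(t)=\begin{cases}
1 & |t|\le\lambda\sigma,\\
\cos^2\big(\pi(|t|-\lambda\sigma)/(2\sigma)\big) & \lambda\sigma<|t|<(\lambda+1)\sigma,\\
0 & |t|\ge(\lambda+1)\sigma.
\end{cases}
\]
The function $\psi$ is even and log-concave, and its derivative is Lipschitz. Where $\psi>0$,
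let $\omega=(-\ln\psi)''$. Then $\omega=0$ in the first range and
$\omega\psi=\pi^2/(2\sigma^2)$ in the second. In particular $\omega$ is nondecreasing in $|t|$.

Let $L$ be the number of columns, and let $Y\in\R^L$ have density
\[
f(y)\ \propto\ e^{-\|y\|_2^2/800}\prod_{\alpha}\psi(\langle\alpha,y\rangle),
\]
where $\alpha$ runs over the rows of $M$. Fix a row $\alpha$. The density of
$\langle\alpha,Y\rangle$ is proportional to $\gamma(t)\psi(t)\eta(t)$. Here $\gamma$ is the
centered normal density of variance $400\|\alpha\|_2^2\le\sigma^2$, and $\eta(t)$ is the Gaussian
average of the remaining factors over the hyperplane $\langle\alpha,y\rangle=t$. Marginals of
log-concave functions are log-concave~\cite{Prekopa}, so $\eta$ is log-concave. It is also
even, and hence nonincreasing in $|t|$. By Chebyshev's association inequality, removing the
factor $\eta$ can only increase the mean of $\omega$. The mass of $\gamma$ outside
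$[-\lambda\sigma,\lambda\sigma]$ is at most $e^{-\lambda^2/2}=r/(10\kappa)\le1/10$. Therefore
\[
\E\,\omega(\langle\alpha,Y\rangle)\le\frac{\int\omega\psi\gamma}{\int\psi\gamma}
\le\frac{\pi^2}{2\sigma^2}\cdot\frac{r}{9\kappa}\le\frac1{400\kappa}.
\]

Write $f=e^{-F}$ where $f>0$. The derivative $\partial_jf$ is locally Lipschitz on $\R^L$, and
both $\partial_jf$ and $\partial_j^2f$ have Gaussian decay. Hence $\int\partial_j^2f=0$, which
says that $\E(\partial_jF(Y))^2=\E\,\partial_j^2F(Y)$. Column $j$ has at most $\kappa$ nonzero
entries, so
\[
\E(\partial_jF(Y))^2=\frac1{400}+\sum_\alpha\alpha_j^2\,\E\,\omega(\langle\alpha,Y\rangle)
\le\frac1{200}.
\]
For the unit vector $e_j$, the Cauchy--Schwarz inequality now gives
\[
d_{TV}(Y,Y+6e_j)\le3\int|\partial_jf|=3\,\E|\partial_jF(Y)|\le\frac3{\sqrt{200}}<\frac14 .
\]

Condition $Y$ to lie in a centered cube of probability at least $23/24$. Then round each
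coordinate to the nearest multiple of $1/r$, and call the result $X$. Conditioning adds at
most $2/24$ to the distance above. Rounding commutes with the shift by $6e_j$, so it adds
nothing. Thus $X$ is finitely supported and symmetric, and $d_{TV}(X,X+6e_j)\le1/3$. Every
point $x$ of its support satisfies $\|Mx\|_\infty\le(\lambda+1)\sigma+1/2$. By
Lemma~\ref{lem:KL} with $w_j=e_j$, some sign vector is a convex combination of such points,
and so it satisfies the same bound. This bound is $O(\sqrt{r\ln(1+\kappa/r)})$.
\end{proof}

\subsubsection{Derandomization}\label{sec:derand}

Suppose that each line $\ell$ has finitely many options $p$, and that each option has a vector
$f_{\ell,p}\in\R^d$ of quantities that we wish to preserve. For a family $\mu=(\mu_\ell)$ of
distributions on the options, let
\[
f(\mu)=\sum_\ell\sum_p\mu_\ell(p)f_{\ell,p}.
\]
Say that $\mu$ has \emph{level} $j$ if all its probabilities are multiples of $2^{-j}$. Level $0$
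means deterministic. The following \emph{halving step} leads from level $j\ge1$ to level
$j-1$.
\begin{enumerate}
\item On each line, list the options whose probability is an odd multiple of $2^{-j}$. Their
number is even, because the probabilities sum to $1$. Split them into pairs.
\item Form a matrix $M$ with one column $f_{\ell,p}-f_{\ell,q}$ for every pair $(p,q)$ on every
line $\ell$.
\item Choose a vector $\epsilon$ of signs. For a pair whose sign is $\pm1$, add $\pm2^{-j}$ to
$\mu_\ell(p)$ and subtract it from $\mu_\ell(q)$.
\end{enumerate}
The result is a family of distributions of level $j-1$, and $f(\mu)$ changes by exactly
$2^{-j}M\epsilon$.

To start the process, round the probability of every finite price down to a multiple of
$2^{-J}$, and give the remainder to $\infty$. For large $J$ this \emph{initial rounding} changes
$f(\mu)$ as little as we wish, and it does not increase the expected number of sales.

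\begin{proof}[Proof of Theorem~\ref{thm:V}(1)]
Index the coordinates by bid vectors. Let $f_{\ell,p}$ equal $\rev_p(v)$ at $\ell(v)$, and $0$ at
bid vectors that are not on $\ell$. Then $f(\mu)$ is the vector of expected revenues, and
$\|f_{\ell,p}\|_2\le\|V\|$. These vectors are nonnegative, so each column of $M$ has norm at most
$\sqrt2\,\|V\|$. Choose the signs by Theorem~\ref{thm:komlos}. Over all the halving steps, each
coordinate changes by at most
\[
\sum_{j\ge1}2^{-j}\cdot3\sqrt{2\pi}\cdot\sqrt2\,\|V\|=6\sqrt\pi\,\|V\|<10.7\,\|V\|.
\]
This leaves room for the initial rounding.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supply}(1) and Theorem~\ref{thm:int}(1)]
Let $k=|V|$, and put
\[
T=C\sqrt{m\ln(1+3k/m)}\ \sum_{j\ge1}2^{-j/2}.
\]
Then $\min\{m,T\}=O(S(m,k))$. The revenue and the welfare of $A$ are at most $hm$, so if
$T\ge m$ we may sell nothing. Otherwise, replace each offer by $\infty$ with probability $T/m$,
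and perform the initial rounding. Now at most $m-T$ units are sold in expectation on each bid
vector, and the revenue and the welfare have dropped by at most $2hT$.

Use three coordinates for each bid vector. At $\ell(v)$ let $f_{\ell,p}$ equal
$\mathbf1[p\le v]\cdot(p/h,\,v/h,\,1)$, and let it be zero elsewhere. The entries of $M$ lie in
$[-1,1]$, and each column has at most $3k$ nonzero entries.

Suppose that at level $j$ the auction still has supply $m$. A column can be nonzero in a row
belonging to $b$ only if its line passes through $b$ and one of its two prices is accepted at
$b$. That price contributes at least $2^{-j}$ to the expected number of sales at $b$. The pairs
are disjoint, so each row has at most $2^jm$ nonzero entries. By Lemma~\ref{lem:sparse} we can
choose signs for which this step changes each coordinate by at most
\[
2^{-j}C\sqrt{2^jm\ln\big(1+3k/(2^jm)\big)}\le2^{-j/2}C\sqrt{m\ln(1+3k/m)}.
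\]
These bounds sum to at most $T$. By induction the auction has supply $m$ at every level,
including level $0$. The total loss in revenue, and in welfare, is at most $3hT$.
Theorem~\ref{thm:int}(1) is the case $m=n$, $V=[h]$.
\end{proof}

\subsection{A Lower Bound}\label{sec:lower}

We first show that the errors of any rounding rule point in many directions.

\begin{lemma}\label{lem:contr}
Let $\chi:\{0,\frac12\}^L\to\{0,1\}^L$ be any map, and let $z$ be uniform in $\{-1,1\}^L$. Then
\[
\E_z\max_x\ \langle z,\,x-\chi(x)\rangle\ge L/4 .
\]
\end{lemma}

\begin{proof}
Let $Y$ be the set of all vectors $x-\chi(x)$, and let $d(t)$ be the distance from $t$ to the
nearest integer. The function $d$ is $1$-Lipschitz, so the contraction principle~\cite{LT} gives
\[
\E_z\max_{y\in Y}\sum_\ell z_\ell y_\ell\ \ge\ \E_z\max_{y\in Y}\sum_\ell z_\ell\,d(y_\ell).
\]
To verify this, replace $y_\ell$ by $d(y_\ell)$ one coordinate at a time. Fix the other signs,
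and let $G(y)$ be the sum of the other terms. The average over $z_\ell$ after the replacement is
\[
\tfrac12\max_{y,y'}\big(G(y)+G(y')+d(y_\ell)-d(y'_\ell)\big)
\le\tfrac12\max_{y,y'}\big(G(y)+G(y')+|y_\ell-y'_\ell|\big).
\]
By the symmetry between $y$ and $y'$, the right side is the average before the replacement.

Finally, if $y=x-\chi(x)$ then $d(y_\ell)=x_\ell$, and $\E_z\max_x\langle z,x\rangle=L/4$.
\end{proof}

The hard auctions use a \emph{cluster} $U$ of nearby values and an \emph{anchor} value $a$
away from the cluster.

\begin{lemma}\label{lem:main}
Let $U\subseteq V$ have $k\ge1$ elements, with $u=\min U$ and $\max U\le1.01u$. Let $a\in V$
satisfy $a\le u/1.4$ or $a\ge1.4u$, and put $\tau=3\max\{1,u/a\}$. Suppose that an integer
$1\le N\le n$ and a number $0<\delta\le1$ satisfy
\begin{equation}\label{eq:cond}
(N-1)\,e^{(N-1)\delta^2}\le10^{-5}k .
\end{equation}
Then
\[
\Delta(n,V)\ge\frac{\delta Nu}{28\,\big(1+\tau N/(n-N+1)\big)} .
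\]
\end{lemma}

\begin{proof}
Let $\rho(p)=\frac1k\sum_{v\in U}\rev_p(v)$ be the average revenue of the price $p$ on the
cluster. Note that $\rho(u)=u$ and that $\rho(p)\le1.01u$ for all $p$. We begin by giving the
anchor a weight that makes two prices tie.

\begin{claim}\label{cl:tie}
There are $0<t\le\tau$ and $p^*\in U$ such that $\varphi(p)=\rho(p)+t\cdot\rev_p(a)$ attains its
maximum over $U\cup\{a\}$ at both $a$ and $p^*$. Moreover, the numbers
\[
g=\rho(p^*)-\rho(a),\qquad\theta=t\max_{p\in U}|\rev_p(a)-\rev_{p^*}(a)|
\]
satisfy $g/4-\theta\ge u/14$.
\end{claim}

\begin{proof}
Suppose that $a\le u/1.4$. Let $p^*$ maximize $\rho$ on $U$, and let $t=(\rho(p^*)-a)/a$. Then
$\varphi(a)=\rho(p^*)$, and $\varphi=\rho$ on $U$. Also $t\le1.01u/a$, $\theta=0$ and
$g\ge u-a\ge2u/7$.

Suppose that $a\ge1.4u$. Let $t$ be the maximum of $\rho(p)/(a-p)$ over $U$, attained at $p^*$.
For $p\in U$ we have $\varphi(p)=\rho(p)+tp\le ta=\varphi(a)$, with equality at $p^*$. Also
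$t\le1.01/0.39<3$, so $\theta\le0.03u$. Finally,
\[
g=t(a-p^*)\ge\frac{u}{a-u}\,(a-1.01u)\ge0.975u. \qedhere
\]
\end{proof}

\noindent\textbf{The weights.}
Let $H=n-N$. Call a bid vector \emph{inner} if it has $H$ bids equal to $a$ and $N$ bids in $U$.
Call it \emph{outer} if it has $H+1$ bids equal to $a$ and $N-1$ bids in $U$. Call a line
\emph{active} if $H$ of its visible bids equal $a$ and the other $N-1$ are in $U$.

An active line contains $k$ inner vectors and one outer vector. An inner vector lies on $N$
active lines, and an outer vector lies on $H+1$. So if there are $L$ active lines, then there
are $kL/N$ inner vectors and $L/(H+1)$ outer vectors.

Give the active lines independent uniform signs $z_\ell$, and define nonnegative weights
\[
w_z(b)=\begin{cases}
\prod_{\text{active }\ell\ni b}(1+\delta z_\ell)&\text{if $b$ is inner},\\
kt&\text{if $b$ is outer},\\
0&\text{otherwise.}
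\end{cases}
\]
Their expected total is
\begin{equation}\label{eq:total}
\E_z\sum_bw_z(b)=\frac{kL}{N}\Big(1+\frac{tN}{H+1}\Big).
\end{equation}
The \emph{weighted revenue} of a price $p$ on a line $\ell$ is $\sum_vw_z(\ell(v))\,\rev_p(v)$.
For any auction $A$, the sum $\sum_bw_z(b)P_A(b)$ equals the sum over all lines of the expected
weighted revenue of the price that $A$ offers there.

\medskip\noindent\textbf{The auctions.}
On every line that is not active, one price maximizes the weighted revenue for all $z$.
Indeed, there are three possibilities for such a line.
\begin{itemize}
\item It contains no inner or outer vector. Then any price will do.
\item Its only inner or outer vector is the inner vector $\ell(a)$. Then we take the price $a$.
\item Its inner or outer vectors are the $k$ outer vectors $\ell(v)$, $v\in U$. These have equal
weights, and we take a price that maximizes $\rho$.
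\end{itemize}
For $x\in\{0,\frac12\}^L$, let $A_x$ offer these prices on the lines that are not active. On an
active line $\ell$, let it offer $p^*$ with probability $x_\ell$, and $a$ otherwise.

Write $\Delta=\Delta(n,V)$. For each $x$, fix a deterministic auction $D_x$ with
$P_{A_x}(b)-P_{D_x}(b)\le\Delta$ for all inner and outer $b$. We may assume that its prices lie in
$U\cup\{a\}$. To arrange this, raise each price to the nearest element of that set, or replace
it by $a$ if it exceeds them all. This lowers no payment on an inner or outer vector. For an
active line $\ell$, let $\chi_\ell(x)=0$ if $D_x$ offers $a$ on $\ell$, and $\chi_\ell(x)=1$
otherwise. None of these choices depends on $z$.

\medskip\noindent\textbf{One active line.}
Fix an active line $\ell$. For $v\in U$ write $w_z(\ell(v))=(1+\delta z_\ell)(1+\xi_{\ell,v})$,
where $1+\xi_{\ell,v}$ is the product over the other $N-1$ active lines through $\ell(v)$. For
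different $v$ these sets of lines are disjoint. Hence the $k$ variables $\xi_{\ell,v}$ are
independent. They have mean zero, and by~\eqref{eq:cond} their variance is
\[
(1+\delta^2)^{N-1}-1\le(N-1)\delta^2e^{(N-1)\delta^2}\le10^{-5}\delta^2k .
\]
Let $\Xi_\ell=\max_p\big|\frac1k\sum_{v\in U,\,v\ge p}\xi_{\ell,v}\big|$. Doob's $L^2$ maximal
inequality, applied to the partial sums in decreasing order of $v$, gives
\begin{equation}\label{eq:noise}
\E_z\,\Xi_\ell\le2\sqrt{10^{-5}}\,\delta<0.007\,\delta .
\end{equation}

Put $\Phi(p)=\varphi(p)+\delta z_\ell\rho(p)$. The weighted revenue of $p$ on $\ell$, divided by
$k$, is
\[
\Phi(p)+(1+\delta z_\ell)\cdot\frac pk\sum_{v\in U,\,v\ge p}\xi_{\ell,v}.
\]
The sum is empty if $p>1.01u$, so the last term has absolute value at most $2.02u\,\Xi_\ell$.
By Claim~\ref{cl:tie} we have $\Phi(p^*)=\Phi(a)+\delta gz_\ell$, and for every $p\in U$,
\[
\Phi(p)-\Phi(p^*)=(1+\delta z_\ell)\big(\varphi(p)-\varphi(p^*)\big)
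-\delta z_\ell t\big(\rev_p(a)-\rev_{p^*}(a)\big)\le\delta\theta .
\]
So the expected value of $\Phi$ under $A_x$ is $\Phi(a)+\delta gz_\ell x_\ell$, while its value
under $D_x$ is at most $\Phi(a)+\delta gz_\ell\chi_\ell(x)+\delta\theta$. The expected weighted
revenue of $A_x$ on $\ell$, minus that of $D_x$, is therefore at least
\[
k\Big(\delta gz_\ell\big(x_\ell-\chi_\ell(x)\big)-\delta\theta-4.04u\,\Xi_\ell\Big).
\]

\medskip\noindent\textbf{All lines together.}
On the other lines $A_x$ does at least as well as $D_x$. Hence, for every $x$ and every $z$,
\[
\Delta\sum_bw_z(b)\ \ge\ \sum_bw_z(b)\big(P_{A_x}(b)-P_{D_x}(b)\big)
\ \ge\ k\Big(\delta g\,\langle z,x-\chi(x)\rangle-\delta\theta L-4.04u\sum_\ell\Xi_\ell\Big).
\]
In the two outer expressions only the inner product depends on $x$. Maximize over $x$, and then
take the expectation over $z$. By Lemma~\ref{lem:contr}, Claim~\ref{cl:tie}, \eqref{eq:total}
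and~\eqref{eq:noise},
\[
\Delta\cdot\frac{kL}N\Big(1+\frac{tN}{H+1}\Big)\ \ge\ kL\delta\Big(\frac g4-\theta-0.03u\Big)
\ \ge\ \frac{kL\delta u}{28}.
\]
Since $t\le\tau$ and $H=n-N$, the lemma follows.
\end{proof}

It remains to choose the parameters.

\begin{claim}\label{cl:param}
For all positive integers $N_0$ and $k$ there are an integer $1\le N\le\min\{N_0,k\}$ and a
number $0<\delta\le1$ that satisfy~\eqref{eq:cond} and $\delta N=\Omega(S(N_0,k))$.
\end{claim}

\begin{proof}
Let $K=10^{-5}k$. If $K\ge eN_0$, take $N=N_0$ and $\delta^2=\min\{1,\ln(K/N)/N\}$. Then
$Ne^{N\delta^2}\le K$ and $\delta N=\min\{N,\sqrt{N\ln(K/N)}\}$. This suffices, because
$\ln(K/N)\ge1$ implies $\ln(1+k/N)\le14\ln(K/N)$.

Otherwise take $N=\max\{1,\lfloor K/e\rfloor\}$ and $\delta^2=1/N$. The left side
of~\eqref{eq:cond} is at most $e(N-1)\le K$. Also $\delta N=\sqrt N=\Omega(\sqrt k)$, and
$\sqrt k\ge S(N_0,k)$.
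\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}(2)]
Let $u=\lceil h/1.01\rceil\ge2$, $U=\{u,\dots,h\}$ and $a=\lfloor u/2\rfloor$. Then
$k=|U|>h/101$ and $u/3\le a\le u/2$, so $\tau\le9$. Apply Claim~\ref{cl:param} with
$N_0=\lceil n/2\rceil$. Since $N\le n-N+1$, Lemma~\ref{lem:main} gives
\[
\Delta(n,[h])\ge\frac{\delta Nu}{280}=\Omega\big(h\cdot S(N_0,k)\big).
\]
Finally, $S(n,h)\le S(101N_0,101k)\le101\,S(N_0,k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:V}(2)]
List the values as $v_1>v_2>\cdots$, and choose $j$ with $v_j\sqrt j=\|V\|$. For
$j/2\le i\le j$, maximality gives $v_j\le v_i\le\sqrt2\,v_j$. There are at least $j/2$ such
indices, and $1.01^{35}>\sqrt2$. So some set $U$ of $k\ge j/70$ of these values has
$\max U\le1.01u$, where $u=\min U\ge v_j$.

If $u\ge1.4$, take $a=1$. Otherwise take $a=h\ge2>1.4u$. In both cases $\tau\le3h$. Apply
Claim~\ref{cl:param} with $N_0=k$, so that $\delta N=\Omega(\sqrt k)$. As $n\ge h|V|\ge hN$, we
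have $n-N+1\ge hN/2$. Lemma~\ref{lem:main} gives
$\Delta(n,V)\ge\delta Nu/196=\Omega(v_j\sqrt j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supply}(2)]
Let $n'=\min\{m,h\}$. By Theorem~\ref{thm:int}(2) there is an auction $A'$ for $n'$ bidders
against which every deterministic auction loses at least $ch\,S(n',h)$ on some bid vector,
where $c>0$ is absolute. Let $A$ run $A'$ on the first $n'$ bidders, offer $h$ to the next $m-n'$,
and offer $\infty$ to the rest. It never sells more than $m$ units.

Let $D$ be deterministic with supply $m$. Fix the bids of the second group at $h$ and those of
the third at $1$. From these two groups $A$ collects $h(m-n')$, and $D$ collects at most
$h(m-n')+n'$. On the first group $D$ induces a deterministic auction. So on some bid vector
$D$ loses at least $ch\,S(n',h)-n'$.

Since $n'\le h$, we have $S(n',h)\ge\sqrt{n'\ln2}$. Hence $n'\le\sqrt{h/\ln2}\cdot S(n',h)$, which
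is at most $\frac12ch\,S(n',h)$ once $h$ exceeds an absolute constant. Finally,
$S(n',h)=\Omega(S(m,h))$. This is trivial if $n'=m$, and it follows from $S(m,h)\le\sqrt h$ if
$n'=h$.
\end{proof}

\begin{informalremark}
The two bounds meet for a simple reason. Each line supplies one variable and lies in $k$
constraints, and each constraint involves $n$ lines. There are thus about $k/n$ constraints per
variable. When $k>n$, a deterministic auction can hope to repair about an $n/k$ fraction of
them. Independent rounding loses $\lambda h\sqrt n$ on an $e^{-\Theta(\lambda^2)}$ fraction of the
bid vectors. Equating the two fractions gives $\lambda^2=\Theta(\ln(k/n))$. This is the choice of
$\lambda$ in Lemma~\ref{lem:sparse}, and it is also condition~\eqref{eq:cond} with
$\lambda=\delta\sqrt N$.
\end{informalremark}

\subsection{Other Kinds of Auctions}

The halving step does not need the options to be prices. Consider a market with finitely many
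goods and at least $B$ copies of each. Every bidder has quasilinear utility and one of at most
$k$ types. A type assigns a value in $[0,h]$ to each set of goods, and $0$ to the empty set.

\begin{theorem}\label{thm:comb}
Let $A$ be a distribution over deterministic, truthful, individually rational mechanisms with
nonnegative payments that give each bidder a set of at most $s$ goods. Suppose that on every
profile $A$ respects the supplies in expectation. Put $T=11\sqrt{k(s+2)}$, and assume $B\ge T$.
Then there is a deterministic, truthful, individually rational mechanism $D$ that always
respects the supplies and whose revenue on every profile $b$ satisfies
\[
P_D(b)\ge(1-T/B)\,P_A(b)-hT.
\]
The same mechanism satisfies the corresponding inequality for welfare.
\end{theorem}

\begin{proof}
On each line, a deterministic mechanism induces a \emph{menu}: a truthful and individually
rational map from the hidden type to a set of goods and a payment. Conversely, any choice of
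one menu per line is truthful and individually rational. Take the menus as the options. For each
profile on $\ell$, let $f_{\ell,p}$ record the bidder's payment divided by $h$, the bidder's value
divided by $h$, and the indicator vector of the set received. These vectors are nonnegative and
have norm at most $\sqrt{k(s+2)}$. By Carath\'eodory's theorem we may assume that each line uses
finitely many menus.

Replace each menu by the empty one with probability $T/B$. This frees at least $T$ copies of
every good in expectation. Now round as in the proof of Theorem~\ref{thm:V}(1), with the empty
menu in the role of $\infty$. Each coordinate changes by at most $T$, and all the assertions
follow.
\end{proof}

\section{Discussion}

The question of exact derandomization has a negative answer, but for a fixed set of values the
loss is bounded independently of the size of the market. For any benchmark, the best additive
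guarantees of deterministic and of random digital good auctions differ by at most $11\|V\|$.
What makes determinism expensive is a rich set of possible bids. For values in $[h]$ and
$n\to\infty$, the loss $o(nh)$ that general competitiveness~\cite{BN} tolerates can be achieved for
all auctions if and only if $\ln h=o(n)$.

Several questions are not settled here. Our rounding works on a table of $n|V|^{n-1}$ lines, and
we do not know whether the optimal loss can be attained when each price must be computed in
polynomial time. Theorem~\ref{thm:V} gives no lower bound for small markets, or for value sets
whose extreme values differ by a factor of less than two. We also do not know whether
Theorem~\ref{thm:comb} is tight.

\end{document}
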